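# Sketch sharing without well-formedness: near-optimal average error for bounded-size acyclic joins over insert-only streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobra, Garofalakis, Gehrke and Rastogi share sketches among concurrent join-size queries by coalescing vertices of their join graphs, subject to a *well-formedness* condition. In this paper, we determine how far their average-error guarantee can be improved. We consider insert-only streams with fixed join keys, acyclic queries on a bounded number of streams each, and squared error normalized by self-join sizes. Let $\Psi/M$ be the error that their space-allocation program would promise for $M$ counters (at least one per stream) if well-formedness were ignored. We show that every workload can attain this error with $M$ times a polylogarithmic number of bits. This counts only the memory kept between tuples; computation and random bits are free. For every equi-join workload over distinct relations, with large enough domains and streams, no $M$-bit algorithm improves on $\Psi/M$ by more than a squared logarithmic factor. Our algorithm is nonlinear, and we construct workloads on which every linear sketch that is accurate on nonnegative real inputs needs nearly quadratically more space.

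*Keywords:* Data streaming; Sketches; Multi-query optimization; Space lower bounds

## 1. Introduction

A stream processor that monitors many join sizes must divide a small memory among them. The usual estimator for one join multiplies random projections, or *sketches*, of the participating streams. When a stream occurs in several queries, one would like to sketch it only once.

Dobra et al. [1] identified the obstacle. The two sides of a join predicate must use the same random signs, while different predicates of one query must use independent signs. Sharing propagates the first requirement until it conflicts with the second. They call a conflict-free sharing plan a *well-formed* join graph, and prove that finding a smallest one is NP-hard. Given such a graph, they assign $m_v$ counters to each vertex $v$ so as to minimize the average error

$$\sum_Q \frac{W_Q}{M_Q},\qquad M_Q=\min_{v\in V(Q)}m_v,\qquad \sum_v m_v=M. \tag{1}$$

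Here $W_Q$ is the weight of query $Q$ and $V(Q)$ is its vertex set. Even the best well-formed graph can be very expensive.

**Example 1.1.** Two feeds $R(A_1,\dots,A_k)$ and $S(B_1,\dots,B_k)$ report the same fields in an unknown order. For each permutation $\pi$, let $Q_\pi$ count the pairs of tuples with $R.A_i=S.B_{\pi(i)}$ for all $i$. Give each of the $q=k!$ queries weight $1/q$.

No two queries can share both their vertices. If $\pi(i)\ne\sigma(i)$, the edge of $Q_\sigma$ at $A_i$ would force two edges of $Q_\pi$ to use the same signs. Hence at most $(M/2m)^2$ queries have $M_Q\ge m$. Taking $m=M/\sqrt{2q}$ shows that (1) is at least $\sqrt{k!/2}\,/M$.

The *fully coalesced* graph, with one vertex per stream, would give $2/M$. It is not well formed.

We show that, without deletions, the fully coalesced graph nevertheless gives the true tradeoff between memory and average error, up to polylogarithmic factors.

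### 1.1. Prior work

Sketches for binary joins are due to Alon et al. [2,3], and were extended to acyclic multi-joins in [4]. Heddes et al. [5,6] reduced the update time, handled cyclic queries, and removed the exponential dependence on the number of joins for acyclic ones. These methods are all linear sketches, and their guarantees concern a single query. We know of no earlier characterization of the optimal average error of a workload.

The closest precedent for our approach is Aaronson's theorem [7] that a few measurements of a quantum state predict most others. Cheng et al. [8] study this through random matrix series, which we also use in Lemma 3.3. The natural streaming adaptation would sketch a sample of the queries and fit the remaining answers. That is still a linear sketch, so the lower bound of Section 6 applies to it.

We borrow several other ideas. Our decoder is a square-root Lasso [10], analyzed with the deviation inequality of Liaw et al. [9]. The recursion uses multilevel Monte Carlo [11] and the classical Rademacher–Menshov dyadic decomposition. The lower bounds use the entropy argument for the Index problem [12], Gaussian hard inputs as in [13], Assouad's method, and a heavy–light split in the manner of Kahn and Szemerédi [14].

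### 1.2. Our contributions

Consider $r$ insert-only streams with fixed keys, and acyclic queries on a bounded number of streams each. Let $M\ge r$, and let $\Psi/M$ be the continuous optimum of (1) on the fully coalesced graph.

- *Removing well-formedness.* Every workload admits error $\Psi/M$ with $M$ times a polylogarithmic number of bits (Theorem 4.2). In Example 1.1, error $\varepsilon^2$ then costs $\varepsilon^{-2}$ times a polynomial in $k$ and logarithms, instead of $\Omega(\varepsilon^{-2}\sqrt{k!})$. The bound is on memory kept between tuples, and the algorithm is not time-efficient.
- *A matching bound for each workload.* For every equi-join workload over distinct relations, with domain sizes and stream length at least a suitable constant times $M$, every $M$-bit algorithm has error $\Omega(\Psi/(M\log^2 2r))$ (Theorem 5.1).
- *A separation from linear sketches.* On certain two-stream workloads that join through bijections of the key domain, every $M$-row linear sketch has error $\Omega(1/(\sqrt M\log^3M))$ on nonnegative real inputs (Theorem 6.2). For these workloads $\Psi=2$.

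## 2. Streams, queries and problem formulation

### 2.1. Stream and query model

Fix a constant $n$, the largest number of streams in a query. Implicit constants, including those in exponents, may depend on $n$.

Each stream $v$ has a fixed list of at most $n-1$ *keys*, each ranging over $[N]$. A key may consist of several attributes. Let $x_v$ be the tensor of tuple frequencies. We write $|\cdot|$ for Euclidean norm and $\|\cdot\|$ for operator norm, so that $|x_v|^2$ is the self-join size.

A *query* $Q$ is a simple bipartite graph, for instance a tree, on a set $V(Q)$ of at most $n$ streams. Each key of these streams is attached to exactly one edge. Each edge $e$ carries an $N\times N$ matrix $U_e$ with $\|U_e\|\le1$. The answer $Q(x)$ is the sum, over all choices of one tuple per stream, of $\prod_e U_e(a_e,b_e)$, where $a_e,b_e$ are the key values at the ends of $e$.

For an equi-join, $U_e$ is the permutation matrix that aligns the attributes of the two keys, padded with zeros if necessary. Other permutation matrices express predicates $R.A=h(S.B)$ with $h$ bijective.

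If $V_0,V_1$ are the two sides of the graph, then

$$Q(x)=\Big\langle \bigotimes_{v\in V_0}x_v,\;U_Q\bigotimes_{v\in V_1}x_v\Big\rangle,\qquad \|U_Q\|\le1, \tag{2}$$

where $U_Q$ is a reordering of $\bigotimes_eU_e$. In particular $|Q(x)|\le\prod_v|x_v|$.

A relation used with several key lists, or several times in a query, counts as several streams. Thus we coalesce occurrences that have the same attributes, as in [1], and also the same grouping of attributes into keys. The second condition is automatic for binary joins and for single-attribute keys.

### 2.2. Problem formulation

A workload is a list of $q$ queries with weights $W_Q>0$, using $r$ streams in all. The input is an arbitrary interleaving of at most $T$ insertions. The *error* of an algorithm is the supremum over inputs of

$$\mathbb E\sum_Q W_Q\,\frac{(\hat Q-Q(x))^2}{\prod_{v\in V(Q)}|x_v|^2},$$

where $0/0=0$. If $W_Q$ equals $\prod_v|x_v|^2/Q(x)^2$, this is the sum of squared relative errors that (1) is designed to control.

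*Memory* means the bits kept between tuples. The workload and the random bits are read-only and free. Time and scratch space within a step are unrestricted. Define

$$\Psi=\min\Big\{\sum_Q\frac{W_Q}{\min_{v\in V(Q)}m_v}:\ m_v>0,\ \sum_{v=1}^r m_v=1\Big\}.$$

We take $T$ to be a power of two, padding the input with empty steps. Put $\Lambda=1+\log_2T$ and $\lambda=\log_2(4qrNTM)$.

### 2.3. Probabilistic tools

We use four known results.

**(F1)** [15, Theorem 4.1.1] Let $A_i$ be $d\times d$ matrices and $g_i$ independent standard Gaussians or uniform signs. Then $\mathbb E\|\sum g_iA_i\|\le\sqrt{2\sigma^2\ln 2d}$, where $\sigma^2=\max(\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|)$.

**(F2)** [9, Theorem 1.4] Let $G$ have $s$ rows of independent uniform entries $\pm s^{-1/2}$. For a bounded set $K$, put $w(K)=\mathbb E\sup_{a\in K}\langle g,a\rangle$ with $g$ standard Gaussian. With probability at least $1-e^{-u^2}$,
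$$\sup_{a\in K}\big||Ga|-|a|\big|\le Cs^{-1/2}\big(w(K)+u\sup_{a\in K}|a|\big).$$

**(F3)** [16, Theorem 9.21] A polynomial $f$ of degree at most $n$ in independent uniform signs satisfies $(\mathbb E|f|^h)^{1/h}\le h^{n/2}(\mathbb E|f|^2)^{1/2}$ for $h\ge2$. Minkowski's inequality extends this to vector-valued $f$.

**(F4)** [17, Theorem 6.10] A convex $L$-Lipschitz function of independent signs exceeds its mean by more than $u$ with probability at most $e^{-u^2/8L^2}$.

## 3. Answer sketching: basic concepts

*A roadmap.* Consider first binary joins $x^\top U_Qy$. Suppose we hold the single counter $\langle x,\xi\rangle$, where $\xi$ is a random sign vector. When $y$ grows by $\Delta$, the product $\langle x,\xi\rangle\,\xi^\top U_Q\Delta$ is an unbiased estimate of the change in $Q$. This holds for all queries at once, because the new tuple is known exactly and can be given different signs for each query.

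We cannot afford $q$ running totals, so we keep a random projection of their vector. Lemmas 3.3 and 3.4 show that few rows suffice. For larger queries, the counter is replaced by estimated answers to a workload of smaller queries (Lemma 3.2). Their errors could build up over time, and Lemma 3.1 supplies a norm that controls them.

### 3.1. A norm on paths

A *path* is a function $f$ from $\{0,\dots,T\}$ to a Euclidean space, with $f(0)=0$. For an interval $I=(s,t]$ put $f(I)=f(t)-f(s)$, and define

$$\|f\|_*^2=\sum_{I\text{ dyadic}}|f(I)|^2 .$$

Let $\mathcal D(t)$ be the partition of $(0,t]$ into at most $\Lambda$ dyadic intervals given by the binary expansion of $t$. For scalar paths, define

$$(f\circ g)(t)=\sum_{s=1}^t f(s-1)\big(g(s)-g(s-1)\big).$$

**Lemma 3.1.**

(a) *For all $t$, $|f(t)|^2\le\Lambda\|f\|_*^2$. If every increment of $f$ is entrywise nonnegative, then $\|f\|_*^2\le\Lambda|f(T)|^2$.*

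(b) $\|f\circ g\|_*^2\le2\Lambda\|f\|_*^2\|g\|_*^2$.

(c) *If $h(t)=\sum_{I\in\mathcal D(t)}c_I$, then $\|h\|_*^2\le4\Lambda^2\sum_I|c_I|^2$.*

**Proof.** (a) The first claim is Cauchy–Schwarz over $\mathcal D(t)$. For the second, nonnegative vectors have nonnegative inner products. So each of the $\Lambda$ interval lengths contributes at most $|f(T)|^2$.

(b) For a dyadic interval $J=(s,t]$,
$$(f\circ g)(J)=\sum_{I\in\mathcal D(s)}f(I)g(J)+\sum_{(I,I')}f(I)g(I'),$$
where $(I,I')$ ranges over the left and right halves of dyadic intervals contained in $J$. All the intervals $I$ appearing here are distinct. Hence
$$(f\circ g)(J)^2\le\|f\|_*^2\Big(\Lambda g(J)^2+\sum_{I'\subset J}g(I')^2\Big).$$
Sum over $J$, noting that each $I'$ lies in at most $\Lambda$ dyadic intervals.

(c) Write $h=\sum_\ell h_\ell$, where $h_\ell$ collects the terms with $|I|=2^\ell$. The path $h_\ell$ takes values $c_I$ on disjoint windows of consecutive times, at most one window per $I$, and is zero elsewhere. Along any increasing sequence of times, each window is entered and left at most once. The squared increments therefore sum to at most $4\sum_{|I|=2^\ell}|c_I|^2$, and $\|h_\ell\|_*^2$ is at most $\Lambda$ times this. Finally, $\|h\|_*^2\le\Lambda\sum_\ell\|h_\ell\|_*^2$. □

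From here through Section 4.1, every query has exactly $n$ streams $v_1(Q),\dots,v_n(Q)$, and the weights form a probability distribution $(p_Q)$. The streams are arbitrary real tensor-valued paths subject to two conditions:

- $\|x_v\|_*\le B$ for every $v$, where $B\ge1$.
- At each step, at most one stream of each query changes.

Let $F_Q(t)=Q(x(t))$. By multilinearity, for $I=(s,t]$,

$$F_Q(I)=\sum_{j=1}^nQ\big(x_{v_1}(t),\dots,x_{v_{j-1}}(t),\,x_{v_j}(I),\,x_{v_{j+1}}(s),\dots,x_{v_n}(s)\big). \tag{3}$$

With (2) and Lemma 3.1(a), this gives

$$\|F_Q\|_*\le n\Lambda^{(n-1)/2}B^n. \tag{4}$$

### 3.2. Removing a stream from a query

For every stream $u$ and key $\kappa$ of $u$, draw an independent uniform vector $\xi_{u,\kappa}\in\{\pm1\}^N$. The *derived stream* $x_{u,\kappa}$ is the contraction of $x_u$ with $\xi_{u,\kappa}$ along $\kappa$. It has one key fewer than $u$ and does not depend on any query.

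Let $n\ge2$ and $v\in V(Q)$. Each edge $e$ at $v$ ends in a key $\kappa$ of a neighbor $u$; index the rows of $U_e$ by that key. Form the query $Q-v$ by deleting $v$ and replacing each such $u$ by its derived stream $x_{u,\kappa}$. Let $\phi_{Q,v}$ be the scalar path obtained by contracting $x_v$ with all the vectors $U_e^\top\xi_{u,\kappa}$.

The *derived workload* lists the queries $Q-v$ with weights $p_Q/n$. It uses at most $nr$ streams. Each of its queries is bipartite and has $n-1$ streams, of which at most one changes per step.

**Lemma 3.2.** *Let $P_Q=\sum_{v\in V(Q)}F_{Q-v}\circ\phi_{Q,v}$. Let $Z$ be the maximum of $B$, all $\|x_{u,\kappa}\|_*$ and all $\|\phi_{Q,v}\|_*$. Then $\mathbb EP_Q=F_Q$ and $\mathbb EZ^{2n}\le\lambda^{O(1)}B^{2n}$.*

**Proof.** Suppose $x_v$ changes by $\Delta$ at step $t$. The change in $F_Q$ is $Q$ evaluated at $x(t-1)$ with $\Delta$ in place of $x_v$. On each edge at $v$, insert the identity matrix $\mathbb E\,\xi_{u,\kappa}\xi_{u,\kappa}^\top$. These sign vectors are independent, so the change equals
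$$\mathbb E\big[F_{Q-v}(t-1)\big(\phi_{Q,v}(t)-\phi_{Q,v}(t-1)\big)\big].$$
The other paths $\phi_{Q,v'}$ do not change at this step. Summing over steps proves the first claim.

Next, $\mathbb E\|x_{u,\kappa}\|_*^2=\|x_u\|_*^2$. Also $\mathbb E\|\phi_{Q,v}\|_*^2\le\|x_v\|_*^2$, because $\|U_e\|\le1$. Both paths are polynomials of degree at most $n$ in the signs. By (F3) with $h=2n\lambda$,
$$\mathbb EZ^{2n}\le(\mathbb EZ^h)^{1/\lambda}\le(1+nr+nq)^{1/\lambda}h^{n^2}B^{2n}.\qquad\square$$

### 3.3. Compressing the vector of answers

A *profile* is an array of integers $b_{j,v}\in[r]$, indexed by positions $j\in[n]$ and streams $v$, such that
$$\sum_Qp_Qb_Q^2\le4,\qquad\text{where } b_Q=\prod_jb_{j,v_j(Q)}.$$
Let $K\subset\mathbb R^q$ be the convex hull of all vectors

$$\pm\big(\sqrt{p_Q}\;Q(y_{1,v_1(Q)},\dots,y_{n,v_n(Q)})\big)_Q$$

for which some profile satisfies $|y_{j,v}|\le b_{j,v}$ for all $j,v$. Let $\|\cdot\|_K$ be the norm on the span of $K$ with unit ball $K$. Put $a(t)=(\sqrt{p_Q}F_Q(t))_Q$.

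**Lemma 3.3.** *We have $w(K)^2=O(r\lambda)$ and $\sum_{I\text{ dyadic}}\|a(I)\|_K^2\le\lambda^{O(1)}B^{2n}$.*

**Proof.** Given a profile $b$ and tensors $y$ as above, define unit vectors
$$\psi_{j,v}=\frac1{\sqrt2}\Big(1,\ \frac{y_{j,v}}{b_{j,v}},\ \sqrt{1-|y_{j,v}|^2/b_{j,v}^2}\Big),\qquad\psi=\bigotimes_{j,v}\psi_{j,v}.$$

Fix $Q$ and consider its $n$ tensor factors $(j,v_j(Q))$. For $i\in\{0,1\}$, let $L_i$ extract the middle block from the factors on side $V_i$ and the first coordinate from the others. Let $O_Q$ act as $L_0^\top U_QL_1$ on these factors and as the identity on the rest. This operator does not depend on $y$ or $b$. By (2),
$$\|O_Q\|\le1,\qquad Q(y_{1,v_1},\dots,y_{n,v_n})=2^nb_Q\langle\psi,O_Q\psi\rangle .$$
Consequently,
$$w(K)\le2^n\,\mathbb E\max_b\Big\|\sum_Qg_Q\sqrt{p_Q}\,b_QO_Q\Big\|.$$
The maximum is the norm of a block-diagonal Gaussian series with one block per profile. It has $\sigma^2\le4$ and dimension at most $r^{nr}(N^n+2)^{nr}$. Now (F1) gives the first claim.

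For the second, put
$$d_v=\frac1r+\sum_{Q:\,v\in V(Q)}p_Q,\qquad\rho(I)^2=\sum_vd_v|x_v(I)|^2.$$
Then $\sum_I\rho(I)^2\le(n+1)B^2$. If $\rho(I)=0$, then $a(I)=0$.

Otherwise, consider the $j$th term of (3). In position $j$ take $y_{j,v}=x_v(I)/\rho(I)$, which has norm at most $\sqrt r$. In the other positions divide the arguments by $\sqrt\Lambda B$, so that their norms are at most 1. Set $b_{j,v}=\max(1,\lceil|y_{j,v}|\rceil)$ and set all other entries of $b$ to 1. This is a profile, since
$$\sum_Qp_Qb_Q^2\le2+2\sum_vd_v|y_{j,v}|^2=4 .$$
Hence $\|a(I)\|_K\le n(\sqrt\Lambda B)^{n-1}\rho(I)$. Square and sum over $I$. □

Let $G$ be an $s\times q$ matrix as in (F2), and put $\tau=\max_{c\in K}(|c|-|Gc|)\ge0$. By homogeneity,
$$|c|\le|Gc|+\tau\|c\|_K\quad\text{on the span of }K. \tag{5}$$
Let $\mathrm{Dec}(z)$ minimize $|Gc-z|+\tau\|c\|_K$ over that span. A minimizer exists by (5).

**Lemma 3.4.** *We have $\mathbb E\tau^2=O(r\lambda/s)$. For every $z$ and every $c$ in the span of $K$,*
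$$|\mathrm{Dec}(z)-c|\le2|Gc-z|+2\tau\|c\|_K .$$

**Proof.** Since $K$ is symmetric, $\sup_{c\in K}|c|=O(w(K))$. The first claim follows by integrating the tail in (F2) and applying Lemma 3.3. For the second, apply (5) to $\mathrm{Dec}(z)-c$. By the triangle inequality, the result is at most the sum of the objective values at $\mathrm{Dec}(z)$ and at $c$. The former is at most the latter. □

## 4. Attaining the fully coalesced error

### 4.1. Tracking all the answers

For a family of scalar paths indexed by queries, write $\|f\|_p^2=\sum_Qp_Q\|f_Q\|_*^2$. This is a Euclidean norm. In the next theorem, $\lambda$ is defined with $m$ in place of $M$.

**Theorem 4.1.** *In the setting of Section 3, for every integer $m\ge1$ there is an algorithm, not depending on $B$, that stores $rm\lambda^{O(1)}$ numbers. Its state at each time $t$ determines estimates $\tilde F_Q(t)$ with*
$$\mathbb E\|\tilde F-F\|_p^2\le B^{2n}/m.$$
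*If all updates have norm $2^{O(\lambda)}$, then $O(\lambda)$ bits per number suffice.*

**Proof.** Call such an algorithm an *$m$-tracker*. We use induction on $n$, first with exact arithmetic. For $n=1$ the streams have no keys, and we store their $r$ values. Let $n\ge2$, and let $J=O(\lambda)$ be an integer to be fixed below.

*Step 1: A noisy version of the answers.* For $0\le j\le J$, run $4^{J-j}$ independent *trials*. A trial draws fresh vectors $\xi$ and runs a $4^j$-tracker on the derived workload. If $j>0$, it also runs a $4^{j-1}$-tracker on the same derived streams.

Within a trial, define $P^i$ as $P$ is defined in Lemma 3.2, with the estimates of the $4^i$-tracker in place of $F_{Q-v}$. Put $P^{-1}=0$. For $i\ge0$, Lemma 3.1(b) and the induction hypothesis give
$$\mathbb E\big[\|P^i-P\|_p^2\mid\xi\big]\le2n^2\Lambda Z^2\cdot Z^{2n-2}4^{-i}.$$
For $i=-1$, use (4) for the derived queries in place of the induction hypothesis. By Lemma 3.2, in both cases
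$$\mathbb E\|P^i-P\|_p^2\le\lambda^{O(1)}B^{2n}4^{-i}. \tag{6}$$

Let $Y$ be the sum over $j$ of the average of $P^j-P^{j-1}$ over the trials of level $j$. The expectations telescope, so $\mathbb EY-F=\mathbb E(P^J-P)$. By (6), the squared bias is at most $\lambda^{O(1)}B^{2n}4^{-J}$. By independence and (6), level $j$ contributes variance at most $\lambda^{O(1)}B^{2n}4^{-j}/4^{J-j}$. Therefore
$$\mathbb E\|Y-F\|_p^2\le\lambda^{O(1)}B^{2n}4^{-J}. \tag{7}$$

*Step 2: What is stored.* Neither $Y$ nor any $\phi_{Q,v}$ is stored. However, $Y(t)-Y(t-1)$ is determined by the current update and the states of the inner trackers at time $t-1$. Draw an independent matrix $G$ with $s=r4^J$ rows, and maintain
$$z(t)=G\big(\sqrt{p_Q}\,Y_Q(t)\big)_Q .$$
Keep $z$ at the endpoints of the intervals in $\mathcal D(t)$. This is possible because each such endpoint, other than $t$, is also an endpoint at time $t-1$. Including the inner trackers, the number of stored values is at most
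$$(\Lambda+1)r4^J+\sum_{j=0}^J4^{J-j}\cdot2nr4^j\lambda^{O(1)}=r4^J\lambda^{O(1)}.$$

*Step 3: Decoding.* Define the estimates by
$$\big(\sqrt{p_Q}\,\tilde F_Q(t)\big)_Q=\sum_{I\in\mathcal D(t)}\mathrm{Dec}(z(I)).$$
Since $a(t)=\sum_{I\in\mathcal D(t)}a(I)$, Lemmas 3.1(c) and 3.4 give
$$\|\tilde F-F\|_p^2\le32\Lambda^2\sum_I\Big(|z(I)-Ga(I)|^2+\tau^2\|a(I)\|_K^2\Big).$$
As $G$ is independent of $Y$, the first terms have expected sum $\mathbb E\|Y-F\|_p^2$. By (7) and Lemmas 3.3 and 3.4, the right side has expectation at most $\lambda^{O(1)}B^{2n}4^{-J}$. A choice $4^J=m\lambda^{O(1)}$ makes this at most $B^{2n}/(4m)$.

*Step 4: Precision.* Round each stored number to a multiple of $\delta$ after every update. This moves each coordinate of $z(I)$ by at most $T\delta$, and similarly in the base case. Since $B\ge1$, a suitable $\delta=2^{-O(\lambda)}$ keeps the bound of Step 3 below $B^{2n}/m$. So the induction also holds for the rounded trackers.

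Lemma 3.4 with $c=0$ gives $|\mathrm{Dec}(z)|\le2|z|$. Inner estimates enter $z$ only through $\sqrt{p_Q}\,\tilde F_{Q-v}$, which is $\sqrt n$ times a sum of decoded coordinates. Also $\|G\|\le\sqrt q$, and contraction with sign vectors increases norms by at most $N^{n/2}$. By induction, every stored number has magnitude $2^{O(\lambda)}$. □

For binary joins the inner trackers are ordinary sketch counters, so nothing has to be decoded until answers are requested.

### 4.2. Space allocation

**Theorem 4.2.** *For every workload in the model of Section 2 and every $M\ge r$, there is a one-pass algorithm for insert-only streams with $M\lambda^{O(1)}$ bits of memory and error at most $\Psi/M$.*

**Proof.** We first treat a group of queries of equal size, which we denote by $n$. Suppose the group uses $r'$ streams and has total weight $W$. We show that, for $m=O(M)$, error $W/m$ is attainable with $r'm\lambda^{O(1)}$ bits.

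The difficulty is that the norms of the streams differ and are not known in advance. Using [2], maintain estimates $\nu_v(t)\in[\,|x_v(t)|,\,2|x_v(t)|\,]$. With $O(\lambda)$ counters per stream, all of them are valid at all times except with probability $T^{-2n}/(8m)$.

When a tuple of $v$ arrives at time $t$, update $\nu_v$ and put $\alpha=\lceil\log_2\nu_v(t)\rceil$, truncated to $\{0,\dots,\Lambda\}$. Insert the tuple with weight $2^{-\alpha}$ into a substream $x_v^\alpha$, and record that $\alpha$ was used for $v$. Then $x_v=\sum_\alpha2^\alpha x_v^\alpha$.

Suppose the estimates $\nu_v$ are valid. Considering the last insertion into $x_v^\alpha$ shows that $|x_v^\alpha(T)|\le1$. Lemma 3.1(a) then gives $\|x_v^\alpha\|_*\le\sqrt\Lambda$. Moreover, every used $\alpha$ satisfies $2^\alpha\le4|x_v(T)|$.

For each $\boldsymbol\alpha\in\{0,\dots,\Lambda\}^n$, let $Q^{\boldsymbol\alpha}$ be the copy of $Q$ on the corresponding substreams, with weight $W_Q/(W(\Lambda+1)^n)$. Run an independent $m'$-tracker on these copies. Output
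$$\hat Q=\sum_{\boldsymbol\alpha\text{ used}}2^{\alpha_1+\dots+\alpha_n}\tilde F_{Q^{\boldsymbol\alpha}}(T),$$
clipped to $[-T^n,T^n]$. If a stream of $Q$ is empty, this is exactly zero.

Condition on valid estimates $\nu_v$. By Cauchy–Schwarz and Theorem 4.1, the error is at most $16^n(\Lambda+1)^{2n}\Lambda^nW/m'$. This is at most $W/(2m)$ for some $m'=m\lambda^{O(1)}$. Invalid estimates contribute at most $4T^{2n}W\cdot T^{-2n}/(8m)=W/(2m)$. This proves the claim for a group.

Now scale an optimal allocation in the definition of $\Psi$ by $M$, and add 1 to each entry. Then $m_v\ge1$, $\sum m_v\le2M$ and $\sum_QW_Q/M_Q\le\Psi/M$. Group the queries by size and by $j=\lceil\log_2M_Q\rceil$, and run each group with $m=2^j$. The total error is at most $\Psi/M$.

A group with index $j$ uses only streams with $2^j<2m_v$. So the sum of $r'm$ over all groups is at most $n\sum_v4m_v\le8nM$. □

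## 5. A lower bound for every equi-join workload

Here the streams are distinct relations, so they can be filled independently, and each has at least one key. In an equi-join, two tuples $(a,\dots,a)$ and $(b,\dots,b)$ match exactly when $a=b$, however their attributes are aligned.

**Theorem 5.1.** *Fix any such equi-join workload and let $M\ge r$. Suppose that $T\ge2^{n+3}M$ and that every attribute domain contains $[2^{n+2}M]$. Then every algorithm with $M$ bits of memory has error at least*
$$\frac{\Psi}{2^{2n+8}\,M\,(1+\ln r)^2}$$
*on insert-only streams.*

**Proof.** For each query take a distribution $\mu_Q$ on $V(Q)$, and define loads $\ell_v=\sum_QW_Q\mu_Q(v)$. These play the role of the multipliers in [1, Section 4.1]. By the minimax theorem and Cauchy–Schwarz,
$$\Psi=\max_\mu\inf_m\sum_v\frac{\ell_v}{m_v}=\max_\mu\Big(\sum_v\sqrt{\ell_v}\Big)^2 .$$
Fix a maximizer and order the streams so that $\ell_1\ge\ell_2\ge\cdots$. Since $\sum_{j\le r}1/j\le1+\ln r$, some $j$ satisfies
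$$j^2\ell_j\ge\Psi/(1+\ln r)^2. \tag{8}$$

For $A\subseteq[j]$, let $\ell'_v\le\ell_v$ be the part of the load that comes from queries with $V(Q)\cap A=\{v\}$. For uniformly random $A$ and $v\le j$, we have $\mathbb E\ell'_v\ge2^{-n}\ell_v$. Fix $A$ with $\sum_{v\in A}\ell'_v/\ell_v\ge2^{-n}j$.

Put $D=\lceil2^{n+2}M/j\rceil$. Draw independent uniform bits $z_{v,a}$ for $v\in A$ and $a\in[D]$. The input has two phases.

1. Insert $(a,\dots,a)$ into stream $v\in A$ whenever $z_{v,a}=1$.
2. Draw $a^*\in[D]$ uniformly, and insert $(a^*,\dots,a^*)$ into every stream outside $A$.

There are at most $jD+r\le2^{n+3}M$ insertions. A query with $V(Q)\cap A=\{v\}$ has answer $z_{v,a^*}$, and the product of its self-join sizes is at most $D$.

Fix the random bits of the algorithm, and let $S$ be its memory after the first phase. By independence, $\sum_vI(z_v;S)\le M$. So at most $2M/D\le2^{-n-1}j$ streams have $I(z_v;S)>D/2$. The remaining streams of $A$ have $\sum\ell'_v\ge2^{-n-1}j\ell_j$.

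For each remaining stream, $H(z_{v,a^*}\mid S,a^*)\ge1/2$. The binary entropy of $\beta$ is at most $2\sqrt{\beta(1-\beta)}$. By Jensen's inequality, every estimate of $z_{v,a^*}$ from $(S,a^*)$ therefore has mean squared error at least $1/16$. The error is thus at least
$$\frac{2^{-n-1}j\ell_j}{16D}\ge\frac{j^2\ell_j}{2^{2n+8}M}.$$
Average over the random bits and apply (8). □

For equi-joins on single-attribute keys, this theorem shows that the framework of [1] is already nearly optimal. Number the edges of each query, and keep one vertex for each stream and each numbering of its keys. The resulting graph is well formed and has $O(1)$ vertices per stream. The gains of Theorem 4.2 arise with composite keys and with joins through bijections.

## 6. A lower bound for linear sketches

An *$s$-row linear sketch* applies a random real matrix with $s$ rows to the concatenated frequency vectors, and then uses an arbitrary estimator. We measure its error over all nonnegative real frequency vectors. The guarantees of [1–6] hold on this class. Some such convention is necessary, since one real number of unlimited precision can encode an integer input.

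We first construct joins with little in common. Write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 6.1.** *There is an absolute constant $C$ with the following property. For all large $s$, all $q\le s$ and $d=s^{11}$, there are $d\times d$ signed permutation matrices $V_1,\dots,V_q$ such that:*

(a) *$|\operatorname{tr}V_i^\top V_j|\le s^3$ for $i\ne j$;*

(b) *$\sum_i\|A^\top V_iA'\|_F^2\le Ct\ln d$ for all $t\le s$ and all $d\times t$ matrices $A,A'$ of operator norm at most 1.*

**Proof.** Choose the permutations uniformly and independently. Two of them agree in one place in expectation. By Markov's inequality, with probability $1-o(1)$, (a) holds for every choice of signs.

The permutations form a bipartite multigraph on the row and column indices. The probability that some set of $h\le2s^4$ vertices spans at least $2h$ edges is at most
$$\sum_{h=1}^{2s^4}(2d)^h\binom{qh^2}{2h}\Big(\frac2d\Big)^{2h}\le\sum_{h=1}^{2s^4}\Big(\frac{2e^2q^2h^2}{d}\Big)^h=o(1).$$
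Fix permutations that avoid both failures. By Hall's theorem, every subgraph on at most $2s^4$ vertices can be oriented with out-degrees at most 2. Now choose the signs uniformly and independently.

Call a row of $A$ or $A'$ *heavy* if its squared norm exceeds $1/(qt^2)$, and *light* otherwise. Each matrix has at most $qt^3\le s^4$ heavy rows. Zeroing rows does not increase operator norm. It thus suffices to treat three cases: all nonzero rows of both matrices are heavy, all rows of $A$ are light, or all rows of $A'$ are light.

*Heavy rows.* Orient the subgraph on the heavy rows. Split the restriction of $V_i$ to this subgraph as $V_i'+V_i''$, where $V_i'$ contains the edges directed away from the rows of $A$. Then
$$\sum_i\|A^\top V_i'A'\|_F^2\le\sum_i\|A^\top V_i'\|_F^2\le2\|A\|_F^2\le2t.$$
The same bound holds for $V_i''$ by symmetry.

*Light rows.* For a tuple $\Gamma=(\Gamma_i)$ of $t\times t$ matrices, put
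$$f(\Gamma)=\sup\sum_i\langle\Gamma_i,A^\top V_iA'\rangle,$$
where the supremum is over $\|A\|,\|A'\|\le1$ with all rows of $A$ light. We must show that $f=O(\sqrt{t\ln d})$ on the sphere $\sum_i\|\Gamma_i\|_F^2=1$.

Fix $\Gamma$ on this sphere, and set
$$R=\sum_i\Gamma_i\Gamma_i^\top+\frac{\mathrm{Id}}t,\qquad S=\sum_i\Gamma_i^\top\Gamma_i+\frac{\mathrm{Id}}t,\qquad\tilde\Gamma_i=R^{-1/2}\Gamma_iS^{-1/2}.$$
Since $\operatorname{tr}R=\operatorname{tr}S=2$,
$$f(\Gamma)\le\|AR^{1/2}\|_F\,\|A'S^{1/2}\|_F\,\Big\|\sum_iV_i\otimes\tilde\Gamma_i\Big\|\le2\Big\|\sum_iV_i\otimes\tilde\Gamma_i\Big\|$$
for maximizing $A,A'$. Both $\sum\tilde\Gamma_i\tilde\Gamma_i^\top$ and $\sum\tilde\Gamma_i^\top\tilde\Gamma_i$ have norm at most $t$. Applying (F1) to the $qd$ signs gives $\mathbb Ef(\Gamma)=O(\sqrt{t\ln d})$.

As a function of the signs, $f(\Gamma)$ is a supremum of linear forms. The squared coefficients of each form sum to at most
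$$\frac1{qt^2}\sum_i\|\Gamma_iA'^\top\|_F^2\le\frac1{qt^2}.$$
By (F4), $f(\Gamma)$ exceeds its mean by more than $\sqrt{\ln d}$ with probability at most $d^{-qt^2/8}$.

Finally, $f$ is a seminorm in $\Gamma$. Its maximum on the sphere is therefore at most twice its maximum on a $\frac12$-net, which can be taken of size at most $5^{qt^2}$. A union bound over the net and over $t$ fails with probability $o(1)$. The case of light $A'$ is symmetric. □

**Theorem 6.2.** *For all large $s$ there is a workload of $q=\Theta(\sqrt s)$ binary joins on two streams, with weights $1/q$ and permutation matrices $U_i$ of order $N=2s^{11}$, on which every $s$-row linear sketch has error $\Omega(1/(\sqrt s\log^3s))$ over nonnegative real inputs.*

**Proof.** Take $q=\lceil C_0\sqrt s\rceil$ for a large constant $C_0$, and take $V_i$ from Lemma 6.1. The key domain is $[d]\times\{\pm1\}$. Query $i$ matches $(a,\eta)$ with $(b,\eta')$ when $V_i(a,b)=\eta\eta'$.

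Draw $\sigma\in\{\pm1\}^q$ uniformly, and put
$$\theta=\frac1{2\sqrt{Cq\ln d}},\qquad\Theta=\theta\sum_i\sigma_iV_i .$$
Lemma 6.1(b) with $t=1$ and Cauchy–Schwarz give $\|\Theta\|\le1/2$. Let $X,Y$ be jointly Gaussian, each standard in $\mathbb R^d$, with $\mathbb E\,XY^\top=\Theta$. With $c=3\sqrt{\ln d}$, define the frequencies
$$x(a,\eta)=c+\eta X_a,\qquad y(b,\eta)=c+\eta Y_b .$$
The answer to query $i$ is $2dc^2+2X^\top V_iY$.

Given $\sigma$, the variable $X^\top V_iY$ has variance at most $2d$. By Lemma 6.1(a), its mean is within $\theta qs^3$ of $\sigma_i\theta d$. Chebyshev's inequality and the Gaussian tail bound show that, for each $i$, with probability $1-o(1)$,
$$\sigma_iX^\top V_iY\ge\theta d/2,\qquad x,y\ge0,\qquad|x|^2,|y|^2\le4dc^2. \tag{9}$$

Fix the sketching matrix. The sketch is a function of $(A^\top X,A'^\top Y)$ for some $d\times s$ matrices $A,A'$ with orthonormal columns. Given $\sigma$, this vector is a centered Gaussian whose covariance has eigenvalues in $[1/2,3/2]$. The Kullback–Leibler divergence between two such Gaussians is at most a constant times the squared Frobenius distance between their covariances.

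Flipping $\sigma_i$ changes the covariance by a matrix of squared Frobenius norm $8\theta^2\|A^\top V_iA'\|_F^2$. By Lemma 6.1(b), the average of this quantity over $i$ is at most $2s/q^2\le2/C_0^2$. For large $C_0$, Pinsker's inequality bounds the average total variation distance by $1/2$.

Hence, for uniformly random $i$, the sign of $\hat Q_i-2dc^2$ differs from $\sigma_i$ with probability at least $1/4$ (breaking ties arbitrarily). When this happens and (9) holds, the input is nonnegative and the estimate is off by at least $\theta d$. The error is therefore at least
$$\Big(\frac14-o(1)\Big)\frac{\theta^2d^2}{16d^2c^4}=\Omega\Big(\frac1{\sqrt s\log^3s}\Big).\qquad\square$$

Thus, up to logarithmic factors, error $\varepsilon^2$ on two streams can require $\varepsilon^{-4}$ rows of a linear sketch. On insert-only streams, Theorem 4.2 attains it with $\varepsilon^{-2}$ bits, again up to logarithmic factors.

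## 7. Concluding remarks

For bounded-size acyclic equi-joins over distinct insert-only relations with fixed keys and large enough domains and streams, we determined the optimal average error of every workload up to polylogarithmic factors. It is the value of the allocation program of Dobra et al. on the fully coalesced join graph. Well-formedness is necessary for their estimator, but it does not limit the accuracy attainable in a given memory.

Our upper bound concerns retained memory only. Its update time grows with the number of queries, its decoder may need large scratch space, and the exponent of its logarithmic factor grows with $n$. We leave open whether the same tradeoff can be attained efficiently. We also leave open the maximum-error metric and join graphs with odd cycles, for which the factorization (2) is unavailable.

## References

[1] A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi, Multi-query optimization for sketch-based estimation, Inf. Syst. 34 (2009) 209–230.

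[2] N. Alon, Y. Matias, M. Szegedy, The space complexity of approximating the frequency moments, in: Proceedings of STOC, 1996.

[3] N. Alon, P.B. Gibbons, Y. Matias, M. Szegedy, Tracking join and self-join sizes in limited storage, in: Proceedings of PODS, 1999.

[4] A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi, Processing complex aggregate queries over data streams, in: Proceedings of SIGMOD, 2002.

[5] M. Heddes, I. Nunes, T. Givargis, A. Nicolau, Convolution and cross-correlation of count sketches enables fast cardinality estimation of multi-join queries, Proc. ACM Manag. Data 2 (2024).

[6] M. Heddes, I. Nunes, T. Givargis, A. Nicolau, Approximating tensor network contraction with sketches, arXiv:2603.07387, 2026.

[7] S. Aaronson, The learnability of quantum states, Proc. R. Soc. A 463 (2007) 3089–3114.

[8] H.-C. Cheng, M.-H. Hsieh, P.-C. Yeh, The learnability of unknown quantum measurements, arXiv:1501.00559, 2015.

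[9] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in: Geometric Aspects of Functional Analysis, Springer, 2017 (numbering as in arXiv:1603.00897).

[10] A. Belloni, V. Chernozhukov, L. Wang, Square-root lasso: pivotal recovery of sparse signals via conic programming, Biometrika 98 (2011) 791–806.

[11] M.B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008) 607–617.

[12] I. Kremer, N. Nisan, D. Ron, On randomized one-round communication complexity, Comput. Complexity 8 (1999) 21–49.

[13] Y. Li, H.L. Nguyen, D.P. Woodruff, On sketching matrix norms and the top singular vector, in: Proceedings of SODA, 2014.

[14] J. Friedman, J. Kahn, E. Szemerédi, On the second eigenvalue in random regular graphs, in: Proceedings of STOC, 1989.

[15] J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1–230.

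[16] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[17] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
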